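\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\name}{TeamElim}
\allowdisplaybreaks

\title{Arm Indices Are Not Enough:\\ The Communication Cost of Any Speedup in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider $N$ agents that play the same stochastic linear bandit, with $k$ arms in $\mathbb{R}^d$, for $T$ rounds and exchange $B$ bits in total. For unstructured bandits, a few short messages per agent are known to give a full $N$-fold speedup. We show that this fails for linear bandits, even when an arm can be named with $O(\log d)$ bits. For every $\eta\in(0,1)$, $d^{1+\eta}\le k\le d^2$ and $B\le d^{1-\eta}$, the minimax per-agent regret is $\Omega_\eta\big(\sqrt{T\min\{d,\;kd^{-\eta}/N,\;d^{2-\eta}/(NB)\}}\big)$. In particular, with $d^2$ arms and $d^{1-\eta}/N$ bits, collaboration improves on playing alone by at most a logarithmic factor. The bound allows adaptive sampling and unrestricted interaction. It determines the minimax regret at small budgets up to $d^{o(1)}$. A refinement shows that near-centralized regret costs $\widetilde\Theta(d)$ bits when $N\le d$ is polynomial in $d$. The same proof gives a memory lower bound for a single agent.
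\end{abstract}

\section{Introduction}
A group of agents facing the same bandit can divide the work of exploring it. If they pool their observations, the regret of each one falls by a factor of about $\sqrt N$. Pooling is expensive, and much of the theory of multi-agent bandits asks how little communication preserves this gain.

For $k$ unrelated arms, very little is needed. The agents split the arms and report their winners. Wang et al.\ \cite{wang} obtain per-agent regret $\widetilde O(\sqrt{kT/N})$ by exchanging $O(N\log(Nk))$ numbers, which is only logarithmic in the number of unknown parameters. For linear bandits, their protocol exchanges $\widetilde O(Nd)$ numbers, while their lower bound is only $\Omega(N)$. Some dependence on $d$ is clearly needed on the unit ball, where merely describing a good action takes $\Omega(d)$ bits. That reason disappears when there are polynomially many arms. This leaves the following question.
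\begin{quote}
\emph{On a fixed set of $\mathrm{poly}(d)$ arms, can agents benefit from collaboration using communication that is only polylogarithmic in $d$?}
\end{quote}
We prove that in the worst case they cannot. Agents with a small budget can exploit the linear structure, or they can exploit each other, but they cannot do both.
\medskip

\textbf{Model Overview:} The agents share a known set of $k$ vectors in $\mathbb{R}^d$ and an unknown parameter $\theta$. In each round, every agent picks an arm $x$ and observes $\langle x,\theta\rangle$ in Gaussian noise. It may then write on a board that all agents read for free. We charge only for the total information written. Lower bounds in this model therefore also apply to servers and gossip networks.
\medskip

\textbf{Motivating Example:} A retailer offers $k$ bundles, each made of a few of its $d$ products. The value of a bundle is the average value of its products. Several data centers run experiments, and would like to exchange only the identifiers of promising bundles. If they split the bundles, each center may still have to learn about nearly every product. If they split the products, no center can evaluate a bundle. Our hard instances have exactly this form, and we show that no encoding of the messages avoids the dilemma.
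\medskip

Our \textbf{main contributions} are the following.
\medskip

\textbf{1. No speedup at small budgets:} We construct sets of at most $d^2$ arms, each with $O(\log d)$ nonzero coordinates, on which every protocol obeys the lower bound stated in the abstract (Theorem \ref{thm:main}). It applies to protocols that seek any substantial gain from collaboration, and not only to those that seek the optimal regret. To our knowledge, no earlier communication lower bound for a fixed set of $\mathrm{poly}(d)$ arms grows polynomially with $d$.
\medskip

\textbf{2. Tight rates at small and large budgets:} At small budgets, the best strategy is to split the arms and exchange winners, with regret about $\sqrt{T\min\{d,k/N\}}$ (Corollary \ref{cor:regimes}). The centralized rate $\widetilde O(\sqrt{dT/N})$ is attainable with $\widetilde O(N+d)$ bits and requires $\widetilde\Omega(d)$ bits (Theorems \ref{thm:sharp} and \ref{thm:upper}). Between these regimes we prove only a lower bound.
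\medskip

\textbf{3. A memory lower bound:} A single agent needs $d^{1-o(1)}$ bits of memory to attain regret $\widetilde O(\sqrt{dT})$. With $d^{o(1)}$ bits and $k\le d^{3/2}$ arms, it cannot improve polynomially on the unstructured rate $\sqrt{kT}$ (Corollary \ref{cor:memory}).
\medskip

\noindent\textbf{Related Work:} Splitting the arms and exchanging winners is the basis of many protocols for unstructured bandits \cite{hillel,social,gosine,wang}. Chawla, Sankararaman and Shakkottai \cite{subgoss} apply it to linear bandits whose parameter lies in one of several known low-dimensional subspaces. Each agent keeps a fixed share of the subspaces, and indices are exchanged after geometrically growing phases. Our low-communication upper bound uses this technique.

For general linear bandits, Salgia and Zhao \cite{salgia} prove communication lower bounds linear in $d$ for a continuum of actions. Amani et al.\ \cite{amani} prove an $\Omega(dN)$ bound for contextual bandits, where the action sets are random and vary across agents and rounds. Lau et al.\ \cite{lau} study a central learner that receives one bit per batch of pulls. In our setting the arms are few and fixed, and each agent chooses its own measurements from its own rewards.

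Communication lower bounds for detecting planted structure are known when the machines receive independent samples passively \cite{shamir,braverman,dagan}. Section \ref{sec:sketch} explains what changes when agents choose their measurements. Our proof uses the product structure of transcripts, as in the cut-and-paste and Pythagorean lemmas of \cite{baryossef}. Its first step combines the argument of O'Donnell and Servedio for decision trees \cite{os} with the entropy bound on selection bias of \cite{russo}. A related bound on the Fisher information of quantized passive samples appears in \cite{barnes}.

Finally, unstructured bandits can be played nearly optimally while storing statistics of only a constant number of arms \cite{liau,akp}. Corollary \ref{cor:memory} shows that linear bandits cannot.

\section{Problem Setup}
An instance consists of a known set $\X$ of at most $k$ vectors in the unit ball of $\mathbb{R}^d$, and an unknown $\theta$ with $\|\theta\|_2\le1$. In round $t\in[T]$, agent $i\in[N]$ plays $a^{(i)}_t\in\X$ and observes $\langle a^{(i)}_t,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The \emph{gap} of an arm $a$ is $\max_{x\in\X}\langle x-a,\theta\rangle$. Logarithms are natural and entropies are in bits. A tilde hides powers of $\log(dkNT)$.
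\medskip

\textbf{Collaboration among Agents:} After each round, every agent may write a finite binary string on the board. An agent's decisions may depend on its own history, the board, private coins and public coins. Computation is unrestricted. The \emph{transcript} $\Pi$ records every message, together with its author and its round.
\medskip

\textbf{Communication Cost:} A protocol has \emph{cost} at most $B$ if, for every $\theta$, the entropy of $\Pi$ given the public coins is at most $B$. Signalling through timing or silence is thus permitted and accounted for. A protocol that sends $B$ bits on a fixed schedule has cost at most $B$. One that sends $q\ge1$ messages of $O(\log(kNT))$ bits in expectation, at arbitrary times, has cost $O(q\log(kNT))$.
\medskip

\textbf{Performance Metric:} Let $R^{(i)}_T$ be the sum of the gaps of the arms played by agent $i$. The \emph{per-agent regret} of a protocol on $\X$ is
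\[
R_T=\sup_{\|\theta\|_2\le1}\ \frac1N\sum_{i=1}^N\E_\theta\big[R^{(i)}_T\big].
\]

\section{\name\ Algorithm}
\textbf{Key Ideas and Intuition:} We first describe the benchmark that our lower bounds will match. The agents can divide the work in two ways. They can split the \emph{arms}, so that each agent learns $\theta$ only on the span of its share and reports one winner. Or they can split the \emph{measurements} of a common experimental design and report all the results. \name\ covers both. It splits the arms among teams, and the measurements within each team. It is a variant of phased elimination \cite[Chapter 22]{book}, and we claim no novelty for its ingredients.

\subsection{Description}
\textbf{Initialization:} Divide the agents into teams of size $g$, where $g$ divides $N$, and partition $\X$ among the teams. Let $m\ge1$ bound the dimension of the span of every share. Set
\[
u=\lceil 2m/g\rceil,\qquad K=10kNT,\qquad \iota=3\log K,\qquad \gamma_\ell=3\cdot2^{-\ell}\sqrt{m\iota/(gu)}.
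\]
Let $\mathrm{rd}(y)$ be the multiple of $1/K$ in $[-K,K]$ that is nearest to $y$.
\medskip

\textbf{Phases:} Phase $\ell=0,1,\dots$ lasts $u4^\ell$ rounds, and play stops at round $T$. Each team maintains an active set $\mathcal A$, initially its share. All agents also know one arm called the \emph{leader}, initially arbitrary. Algorithm \ref{alg} gives one phase. Determinants and inverses are taken on $\mathrm{span}(\mathcal A)$.

\begin{algorithm}[ht]
\caption{\name\ (phase $\ell$ at one team)}\label{alg}
\begin{algorithmic}[1]
\IF{$\mathcal A=\emptyset$}
\STATE All members play the leader throughout the phase.
\ELSE
\STATE Choose $b_1,\dots,b_{gu}\in\mathcal A$, with repetitions allowed, to maximize $\det V$, where $V=\sum_sb_sb_s^\top$.
\STATE Each member plays $u$ of these entries, $4^\ell$ times each. Let $\bar y_s$ be the average reward of entry $s$.
\STATE If $g>1$, post the values $\mathrm{rd}(\bar y_s)$.
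\STATE For $a\in\mathcal A$, set $\widehat\mu(a)=\mathrm{rd}\big(\sum_s a^\top V^{-1}b_s\,\mathrm{rd}(\bar y_s)\big)$.
\STATE Post the index and the estimate of a maximizer of $\widehat\mu$.
\ENDIF
\STATE Let $\widehat\mu^*$ be the largest estimate posted by any team in this phase. Its arm becomes the leader.
\STATE Delete from $\mathcal A$ every arm with $\widehat\mu(a)<\widehat\mu^*-2\gamma_\ell$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remarks:}

1. \textbf{Splitting the arms.} With $g=1$ and a balanced partition, we can take $m=\min\{d,\lceil k/N\rceil\}$.

2. \textbf{Splitting the measurements.} With $g=N$ we take $m=d$. A server can run this version at the same cost, by keeping $\mathcal A$ itself and sending each agent $u$ arm indices per phase.

\section{Main Result}
The lower bounds hold on action sets $\X_{d,k}$ that are constructed in Appendix \ref{app:defs}. These depend only on $d$ and $k$.

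\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there are $c_\eta>0$ and $d_\eta$ with the following property. Let $d\ge d_\eta$, $d^{1+\eta}\le k\le d^2$, $1\le B\le d^{1-\eta}$, $N\ge1$ and $T\ge d^2$. Then every protocol of cost at most $B$ on $\X_{d,k}$ satisfies
\[
R_T\ \ge\ c_\eta\sqrt T\cdot\min\Bigg\{\underbrace{\sqrt{d}}_{\text{playing alone}},\ \underbrace{\sqrt{\frac{k\,d^{-\eta}}{N}}}_{\text{splitting the arms}},\ \underbrace{\sqrt{\frac{d^{2-\eta}}{NB}}}_{\text{limit set by the budget}}\Bigg\}.
\]
\end{theorem}

Close to the centralized rate, the factor $d^\eta$ can be replaced by a polylogarithm.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that the following holds for all large $d$. Let $T\ge d^2$, $N\ge\log^Cd$ and $1\le\rho\le\min\{N^{1/2},d^{1/4}\}$. Every protocol with $R_T\le\sqrt{\rho\,dT/N}$ on $\X_{d,d^2}$ has cost at least $d/(\rho\log^Cd)$.
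\end{theorem}

\begin{theorem}\label{thm:upper}
On every instance, each agent running \name\ has
\[
\E\big[R^{(i)}_T\big]\le100\sqrt{mT\iota/g}+4 .
\]
The cost is $O(N\log^2K)$ if $g=1$, and $O((N+Nm/g)\log^2K)$ in general.
\end{theorem}

\textbf{Remarks:}

1. If $k\ge Nd^{1+\eta}$ and $B\le d^{1-\eta}/N$, Theorem \ref{thm:main} gives $R_T\ge c_\eta\sqrt{dT}$. An agent that never communicates has regret $O(\sqrt{dT\log(kT)})$, by Theorem \ref{thm:upper} with $N=1$.

2. We have not optimized $c_\eta$ or $C$. The proof gives $C=45$.

\subsection{Impact of Memory on Regret}
A single agent has \emph{memory $s$} if it carries only $s$ bits from one round to the next. It may know the round number and $\X$, read a fixed random string, and compute without limit within a round. Different stretches of time then act as different agents, which communicate through the memory.

\begin{corollary}\label{cor:memory}
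Let $\eta,d,k$ be as in Theorem \ref{thm:main}, and let $T\ge d^3$ and $1\le s\le d^{1-\eta}$. Every single agent with memory $s$ on $\X_{d,k}$ has
\[
R_T\ge c_\eta\sqrt{T\min\big\{k\,d^{-\eta},\ d^{(3-\eta)/2}/\sqrt s\big\}}.
\]
\end{corollary}

\subsection{Proof Sketch}\label{sec:sketch}
The proofs of the lower bounds are in Appendix \ref{app:lower}. Each arm averages $r=\Theta(\log d)$ coordinates of a vector $z\in[0,1]^d$. We draw $z$ uniformly, pick a random arm with support $S$, and move the coordinates in $S$ to the upper half of their range. This arm becomes the best one. We show that the move changes the law of the transcript only slightly, in three steps.

First, a short transcript barely depends on a typical coordinate, however the agents sample (Lemma \ref{lem:sens}). Moving a small subset $A\subset S$ therefore goes unnoticed. We cannot simply continue until $A=S$, because moving $A$ multiplies the density of $z$ by up to $2^{|A|}$. Indeed, a centralized learner could find $S$ and announce it with $O(\log d)$ bits.

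Second, a single agent has too few samples to examine most coordinates. We attach to each agent a random set of \emph{exposed} coordinates, such that the probability of its run does not depend on the others (Lemma \ref{lem:expose}). This set rarely contains more than $D$ elements of $S$, where $D$ is a small fraction of $r$. Up to a small error, the agent's likelihood is then a polynomial of degree $D$ in the indicator of $A$. Its value at $A=S$ is determined by its values on sets of size at most $D$.

Third, the likelihood of the transcript is the product of the agents' likelihoods. If the product hardly changes, then neither do the factors (Lemma \ref{lem:cancel}). We can therefore extrapolate each factor from small sets to $S$ and multiply the results (Lemma \ref{lem:interp}).
\medskip

\noindent\textbf{Remark (Technical differences from passive sampling):} The bounds of \cite{shamir,braverman,dagan} hide a signal in a known background, so the machines' data are independent given the signal. Agents that choose their measurements could split the coordinates and test each one against such a background. We prevent this by making the background $z$ random. The agents' data are then correlated through $z$, and the agents decide adaptively which parts of $z$ they see. The second and third steps handle this overlap.

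\section{Benefit of Collaboration with Few Arms}
Let $R^*$ be the smallest per-agent regret attainable at cost $B$, on the worst set of at most $k$ arms.

\begin{corollary}\label{cor:regimes}
Fix $\nu\in(0,1)$, $\kappa\in(1,2]$ and $b>0$. Let $d\to\infty$ with $N=\lfloor d^\nu\rfloor$, $k=\lfloor d^\kappa\rfloor$, $B=d^b$ and $d^2\le T\le d^{O(1)}$.

(a) If $\nu<b\le1-\min\{\nu,\kappa-1\}$, then $R^*=d^{\pm o(1)}\sqrt{T\min\{d,k/N\}}$.

(b) If $b>1$, then $R^*=\widetilde\Theta(\sqrt{dT/N})$.

\noindent Moreover, the least cost at which regret $\widetilde O(\sqrt{dT/N})$ is attainable on all sets of $d^2$ arms is $\widetilde\Theta(d)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}, with $g=1$ for (a) and $g=N$ otherwise. In (a), $d^2/(NB)=\Omega(\min\{d,k/N\})$, and Theorem \ref{thm:main} applies for every small $\eta$. In (b), a single learner with $NT$ pulls of $d$ orthonormal arms has regret $\Omega(\sqrt{dNT})$ \cite[Theorem 15.2]{book}, on instances whose norm is at most $1$ for these values of $T$. The lower bound in the last claim is Theorem \ref{thm:sharp} with polylogarithmic $\rho$.
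\end{proof}

\textbf{Remarks:}

1. \textbf{A range in which extra bits do not help.} Take $N=d^{0.1}$ and $k=d^2$. From no communication up to $d^{0.89}$ bits, the minimax regret stays at $\widetilde\Theta(\sqrt{dT})$. On $d$ orthonormal arms, the same agents reach $\widetilde O(\sqrt{dT/N})$ with $\widetilde O(d^{0.1})$ bits.

2. \textbf{A threshold for small groups.} Let $N=d^{o(1)}$ and $k=d^2$. By Theorems \ref{thm:main} and \ref{thm:upper}, a budget of $d^{1-\Omega(1)}$ bits yields at most a logarithmic gain, and $\widetilde O(d)$ bits yield the full gain up to logarithms.

\section{Conclusions and Open Problems}
In a linear bandit, finding the best arm together can require exponentially more communication than announcing it. We determined the minimax regret at small budgets and the cost of near-centralized regret. We did not determine the regret for $d/\min\{N,k/d\}<B<d$, where no protocol is known to match the third term of Theorem \ref{thm:main}. It is also open whether an agent with polylogarithmic memory must suffer regret close to $\sqrt{kT}$ when $k$ is much larger than $d^{3/2}$. Finally, our results concern the worst action set. It would be useful to characterize the action sets on which exchanging indices is enough.

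\clearpage
\begin{appendices}
\section{Proofs of the Lower Bounds}\label{app:lower}
Throughout, $d$ is large, $d\le k\le d^2$ and $r=\lceil400\log d\rceil$. We write $\TV$ for total variation distance.

\subsection{Definitions and Notations}\label{app:defs}
\begin{lemma}\label{lem:sets}
There are sets $S_1,\dots,S_k\subset[d]$ of size $r$ with the following properties.
\begin{itemize}
\item[(P1)] Any two of them share at most $4$ elements.
\item[(P2)] Every $c\in[d]$ belongs to at most $2kr/d$ of them.
\item[(P3)] For every $U\subseteq[d]$ and every integer $0\le D<r$, the fraction of indices $j$ with $|S_j\cap U|>D$ is at most $2\binom r{D+1}(|U|/d)^{D+1}+d/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the sets independently and uniformly. For fixed $U$ and $D$, a union bound gives $\PP(|S_j\cap U|>D)\le q:=\binom r{D+1}(|U|/d)^{D+1}$. Taking $U=S_{j'}$ and $D=4$, we see that (P1) fails with probability at most $k^2r^{10}/d^5$. By Chernoff's bound and $kr/d\ge r$, (P2) fails with probability at most $de^{-r/3}$. The number $X$ of indices counted in (P3) satisfies $\E e^X\le e^{(e-1)kq}$, so $\PP(X>2kq+d)\le e^{-d}$. Hence (P3) fails with probability at most $r2^de^{-d}$. All three bounds tend to zero.
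\end{proof}

\textbf{Instances.} Let $\X_{d,k}$ consist of the unit vectors $x_j=\mathbf 1_{S_j}/\sqrt r$. Given $\epsilon>0$ and $z\in[0,1]^d$, put $\theta(z)=\epsilon z/\sqrt r$. Then
\[
\langle x_j,\theta(z)\rangle=\frac\epsilon r\sum_{c\in S_j}z_c,\qquad \|\theta(z)\|_2^2\le\epsilon^2d .
\]
For $A\subseteq[d]$, define $z^A$ by $z^A_c=(1+z_c)/2$ for $c\in A$ and $z^A_c=z_c$ otherwise. Let $Z$ be uniform on $[0,1]^d$. The density of $Z^A$ is at most $2^{|A|}$, so
\begin{equation}\label{eq:density}
\E F(Z^A)\le2^{|A|}\,\E F(Z)\qquad\text{for every measurable }F\ge0 .
\end{equation}

\textbf{Search protocols.} An \emph{$(M,n,B)$-search protocol} has $M$ players, a board, and private and public coins. It runs for a fixed finite number of steps. In each step, each player makes some adaptively chosen pulls and then writes a possibly empty string. Whatever the board shows, a player makes at most $n$ pulls in total. The transcript and the public coins determine an output $\widehat J\in[k]$. Under every $\theta(z)$, the entropy of the transcript given the public coins is at most $B$.

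All three lower bounds follow from the next proposition.

\begin{prop}\label{prop:search}
Let $\beta\in(0,1]$, let $0\le D<r$ be an integer, and put $W=\sum_{h=0}^D2^h\binom rh$. Suppose that $n\epsilon^2\le\beta^2d/64$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=3000\,W^3r\beta\sqrt{\frac{MB}d}+80\,W^2M\left(2\binom r{D+1}\beta^{D+1}+\frac dk+e^{-\beta d/2}\right)\le\frac14 .
\end{equation}
Then for every $(M,n,B)$-search protocol there is $z\in[0,1]^d$ such that, under $\theta(z)$, the expected gap of $x_{\widehat J}$ is at least $\epsilon/32$.
\end{prop}

Fix a protocol and parameters as in the proposition. Until the final averaging step of its proof, we also fix the public coins.
\medskip

\textbf{Tapes.} Let $v=r/\epsilon^2$. Each player has, for each coordinate $c$, its own tape of independent $\mathcal N(z_c,v)$ entries. To pull $x_j$, it reads the next entry of each tape $c\in S_j$, and the reward is $\epsilon/r$ times their sum. This reward has law $\mathcal N(\langle x_j,\theta(z)\rangle,1)$, as required. A player reads at most $rn$ entries, and $rn/v=n\epsilon^2$.

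We write $\PP_z$ and $\E_z$ for probability and expectation on input $z$. Let $p_z$ be the law of the transcript $\Pi$, and let $H(z)$ be its entropy.
\medskip

\textbf{Product structure.} For a transcript $\pi$, run player $i$ alone, showing it the board prescribed by $\pi$. Let $f_i(\pi;z)$ be the probability that it writes exactly what $\pi$ attributes to it. The real run produces $\pi$ if and only if these $M$ independent events all occur. This remains true if the players are given different inputs $z^1,\dots,z^M$. Hence
\begin{equation}\label{eq:product}
p_z(\pi)=\prod_{i}f_i(\pi;z),\qquad\text{and}\qquad\sum_\pi\prod_if_i(\pi;z^i)=1\quad\text{for all }z^1,\dots,z^M .
\end{equation}
Only the first $rn$ entries of each tape matter, and their laws for different $z$ are mutually absolutely continuous. So $f_i(\pi;z)$ is positive for all $z$ or for none. We discard the transcripts of probability zero.

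\subsection{Intermediate Results}
The first lemma bounds the total sensitivity of the transcript. Let $g_c(z)=\sum_\pi|\partial p_z(\pi)/\partial z_c|$.

\begin{lemma}\label{lem:sens}
For every $z$, we have $\sum_{c=1}^dg_c(z)\le\sqrt{2Mn\epsilon^2H(z)}$.
\end{lemma}

\begin{proof}
Let $G_c$ be the sum of $(y-z_c)/v$ over all entries $y$ that any player reads from its tape $c$. We claim that
\[
\partial p_z(\pi)/\partial z_c=\E_z\big[\mathbf 1\{\Pi=\pi\}\,G_c\big].
\]
Differentiating the Gaussian density gives this identity with the sum taken over the first $rn$ entries of each such tape. Given the run, the unread entries still have mean $z_c$, so they contribute nothing.

Put $Q=Mn\epsilon^2$ and fix $\sigma\in\{-1,1\}^d$. List the reads of all players in an order consistent with the run. Then $\langle\sigma,G\rangle$ is a sum of at most $Qv$ increments, each of law $\mathcal N(0,1/v)$ given the past. Thus $\E_ze^{\lambda\langle\sigma,G\rangle}\le e^{\lambda^2Q/2}$ for every $\lambda>0$. By Jensen's inequality, for every $\pi$,
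\[
\exp\big(\lambda\,\E_z[\langle\sigma,G\rangle\mid\Pi=\pi]\big)\le\E_z\big[e^{\lambda\langle\sigma,G\rangle}\mid\Pi=\pi\big]\le e^{\lambda^2Q/2}/p_z(\pi).
\]
Optimizing over $\lambda$ and $\sigma$ gives $\sum_c|\E_z[G_c\mid\Pi=\pi]|\le\sqrt{2Q\log(1/p_z(\pi))}$. Multiply by $p_z(\pi)$, sum over $\pi$, and use the concavity of the square root.
\end{proof}

We next define the exposed coordinates, using a standard minorization coupling. Cut each tape into consecutive blocks of lengths $1,2,4,\dots$. For a block of length $h$, let $\varphi_a$ be its density when the mean of the entries is $a\in[0,1]$. Put $\underline\varphi=\min\{\varphi_0,\varphi_1\}$. Since $\log\varphi_a(y)$ is concave in $a$, we have $\underline\varphi\le\varphi_a$.

Independently for each block, \emph{mark} a block of tape $c$ that has contents $y$ with probability $1-\underline\varphi(y)/\varphi_{z_c}(y)$. The players do not see the marks. The marking has two properties.
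\begin{itemize}
\item On the event that the block is unmarked, its contents have sub-probability density $\underline\varphi$, whatever $z_c$ is.
\item The block is marked with probability $q_h=\TV(\varphi_0,\varphi_1)\le\frac12\sqrt{h/v}$, by Pinsker's inequality.
\end{itemize}
A block is \emph{opened} when its first entry is read. Let $U_i$ be the set of coordinates $c$ for which player $i$ opens a marked block of tape $c$.

\begin{lemma}\label{lem:expose}
(i) For every $z$ and $i$, $\PP_z(|U_i|>\beta d)\le e^{-\beta d/2}$.

(ii) Fix $E\subseteq S\subseteq[d]$. Let $f_{i,E}(\pi;z)$ be the probability that player $i$, run alone against $\pi$, writes what $\pi$ attributes to it and has $U_i\cap S=E$. Then $f_{i,E}(\pi;z)$ does not depend on $z_c$ for $c\in S\setminus E$.
\end{lemma}

\begin{proof}
(i) Suppose that the player reads $n_c$ entries of tape $c$. The opened blocks of this tape are those of length $h\le n_c$, and their values $q_h$ sum to at most $2\sqrt{n_c/v}$. By Cauchy--Schwarz, the sum of $q_h$ over all opened blocks is at most $2\sqrt{d\cdot rn/v}\le\beta d/4$.

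Condition on all private coins and on the other players' tapes. Reveal the contents and the mark of each block of player $i$ when it is opened. The next block to be opened is determined by what has been revealed, and it is marked with conditional probability $q_h$. So if $X$ counts the marked blocks opened so far, then $\exp(X-(e-1)\sum q_h)$ is a supermartingale, where the sum runs over the blocks opened so far. At the end $|U_i|\le X$. Markov's inequality gives
\[
\PP_z(|U_i|>\beta d)\le\exp\big(-\beta d+(e-1)\beta d/4\big)\le e^{-\beta d/2}.
\]

(ii) Split the event according to the set $O$ of opened blocks. Whether the event occurs with opened set exactly $O$ is determined by the player's coins and by the contents and marks of the blocks in $O$. Its probability is therefore an integral against the product of their laws. For $c\in S\setminus E$, the event requires every block of tape $c$ in $O$ to be unmarked. These blocks enter the integral through $\underline\varphi$, which does not involve $z_c$.
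\end{proof}

The next lemma shows that changes in the factors of \eqref{eq:product} cannot cancel one another.

\begin{lemma}\label{lem:cancel}
For inputs $z,z'$, let $L_i=f_i(\Pi;z')/f_i(\Pi;z)$ and $L=\prod_iL_i$. Then
\[
\E_z\Big[\sqrt L\,\sum_i(\log L_i)^2\Big]\le8\,\TV(p_z,p_{z'}).
\]
\end{lemma}

\begin{proof}
Average the second identity in \eqref{eq:product} over all choices $z^i\in\{z,z'\}$. This gives $\E_z\prod_i\frac{1+L_i}2=1$. On the other hand,
\[
\prod_i\frac{1+L_i}2=\sqrt L\,\prod_i\cosh\Big(\frac{\log L_i}2\Big)\ge\sqrt L\,\Big(1+\frac18\sum_i(\log L_i)^2\Big).
\]
Take expectations, and use $1-\E_z\sqrt L\le1-\E_z\min\{1,L\}=\TV(p_z,p_{z'})$.
\end{proof}

We can now pass from small subsets of a support to the whole support.

\begin{lemma}\label{lem:interp}
For every $z$ and every $S\subset[d]$ of size $r$,
\[
\TV(p_z,p_{z^S})\le0.11+\sum_{A\subseteq S,\ |A|\le D}\Big(32000\,W^2\,\TV(p_z,p_{z^A})+80\,W\sum_{i}\PP_{z^A}\big(|U_i\cap S|>D\big)\Big).
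\]
\end{lemma}

\begin{proof}
Call a subset of $S$ \emph{small} if it has at most $D$ elements. For a transcript $\pi$ and any $A\subseteq S$, define
\begin{gather*}
F_i(A)=\sum_{E\text{ small}}f_{i,E}(\pi;z^A),\qquad
\ell_{i,A}=\log\frac{f_i(\pi;z^A)}{f_i(\pi;z)},\qquad
L_A=\frac{p_{z^A}(\pi)}{p_z(\pi)}=\exp\sum_i\ell_{i,A},\\
\phi_{i,A}=1-\frac{F_i(A)}{f_i(\pi;z^A)}\in[0,1],\qquad
w_{i,A}=\frac{F_i(A)}{f_i(\pi;z)}-1=e^{\ell_{i,A}}(1-\phi_{i,A})-1 .
\end{gather*}
Let $w_A=(w_{i,A})_{i\in[M]}$.

\emph{Step 1: extrapolation.} For a function $F$ on subsets of $S$, put $\widehat F(E)=\sum_{A\subseteq E}(-1)^{|E\setminus A|}F(A)$. M\"obius inversion gives $F(S)=\sum_{E\subseteq S}\widehat F(E)$. If $F(A)$ depends only on $A\cap E_0$, then $\widehat F(E)=0$ unless $E\subseteq E_0$. By Lemma \ref{lem:expose}(ii), $F_i$ is a sum of such functions with $E_0$ small. The same is then true of $A\mapsto w_{i,A}$. Therefore
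\begin{equation}\label{eq:mobius}
w_S=\sum_{E\text{ small}}\ \sum_{A\subseteq E}(-1)^{|E\setminus A|}\,w_A .
\end{equation}
This sum has exactly $W$ terms, and every set $A$ in it is small.

\emph{Step 2: good transcripts.} Let $\tau=1/(40W)$. Call $\pi$ \emph{good} if, for every small $A$,
\[
\text{(G1)}\ \ \Big|\sum_i\ell_{i,A}\Big|\le\tau,\qquad
\text{(G2)}\ \ \sum_i\ell_{i,A}^2\le\tau^2,\qquad
\text{(G3)}\ \ \sum_i\phi_{i,A}\le\tau .
\]
Let $\pi$ be good and $A$ small. By (G2), $|\ell_{i,A}|\le\tau\le1/2$. Hence $|w_{i,A}-\ell_{i,A}|\le\ell_{i,A}^2+2\phi_{i,A}$, and these errors sum over $i$ to at most $3\tau$. It follows that $|\sum_iw_{i,A}|\le4\tau$ and $\|w_A\|_2\le4\tau$. By \eqref{eq:mobius}, both $|\sum_iw_{i,S}|$ and $\|w_S\|_2$ are at most $4W\tau=0.1$. Since $f_i(\pi;z^S)\ge F_i(S)$, and $\log(1+w)\ge w-w^2$ for $|w|\le1/2$,
\[
L_S\ge\prod_i(1+w_{i,S})\ge e^{-0.1-0.01}\ge0.89 .
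\]
Consequently,
\[
\TV(p_z,p_{z^S})=\E_z(1-L_S)_+\le0.11+\PP_z(\Pi\text{ is not good}).
\]

\emph{Step 3: most transcripts are good.} Fix a small $A$ and let $\delta=\TV(p_z,p_{z^A})$. If (G1) fails, then $|L_A-1|>\tau/2$. Since $\E_z|L_A-1|=2\delta$, this has probability at most $4\delta/\tau$.

If (G1) holds, then $L_A\ge1/2$. By Lemma \ref{lem:cancel} and Markov's inequality, the probability that (G1) holds and (G2) fails is at most $16\delta/\tau^2$. Next, the product structure gives
\[
\E_z[L_A\phi_{i,A}]=\sum_\pi\big(f_i(\pi;z^A)-F_i(A)\big)\prod_{i'\ne i}f_{i'}(\pi;z^A)=\PP_{z^A}\big(|U_i\cap S|>D\big).
\]
So the probability that (G1) holds and (G3) fails is at most $(2/\tau)\sum_i\PP_{z^A}(|U_i\cap S|>D)$. Sum these three bounds over all small $A$, and use $4/\tau+16/\tau^2\le32000\,W^2$ and $2/\tau=80\,W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:search}]
Let $J$ be uniform on $[k]$ and independent of $Z$. We average Lemma \ref{lem:interp} over $z=Z$ and $S=S_J$. Note that $\sum_{A\text{ small}}2^{|A|}=W$.

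\emph{The first sum.} Let $\bar g_c=\E g_c(Z)$ and $\bar H=\E H(Z)$. If $z$ and $z'$ differ only in coordinate $c$, then $\TV(p_z,p_{z'})$ is at most half the integral of $g_c$ as that coordinate ranges over $[0,1]$. Move the coordinates of $A$ one at a time. Before each move at most $|A|-1$ others have been moved, so \eqref{eq:density} gives, for $A\subseteq S$,
\[
\E\,\TV(p_Z,p_{Z^A})\le\frac{2^{|A|}}4\sum_{c\in S}\bar g_c .
\]
By (P2), Lemma \ref{lem:sens} and Jensen's inequality,
\[
\E\sum_{c\in S_J}\bar g_c\le\frac{2r}d\sqrt{2Mn\epsilon^2\bar H}\le\frac{r\beta}{\sqrt8}\sqrt{\frac{M\bar H}d}.
\]
As $8000/\sqrt8\le3000$, the first sum contributes at most $3000\,W^3r\beta\sqrt{M\bar H/d}$.

\emph{The second sum.} By \eqref{eq:density}, it contributes at most $80\,W^2\sum_i\E\,\PP_Z(|U_i\cap S_J|>D)$. On input $Z$, the set $U_i$ is independent of $J$. By (P3) and Lemma \ref{lem:expose}(i), each summand is at most $2\binom r{D+1}\beta^{D+1}+d/k+e^{-\beta d/2}$.

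\emph{The planted arm is rarely found.} On input $Z$, the output is independent of $J$, so it equals $J$ with probability $1/k$. Now average over the public coins. The average of $\bar H$ is at most $B$, and the bound above is concave in $\bar H$. Hence, on input $Z^{S_J}$,
\[
\PP(\widehat J=J)\le1/k+0.11+\Gamma\le0.36+1/d .
\]

\emph{The planted arm is the best one.} Given $J$, the coordinates of $Z^{S_J}$ are independent and lie in $[0,1]$. Their average over $S_J$ has mean $3/4$. By (P1), their average over any other $S_j$ has mean at most $1/2+1/r\le9/16$. By Hoeffding's inequality, the former average is at least $11/16$ and all the latter are at most $10/16$, except with probability $ke^{-r/128}\le1/d$.

Thus $x_{\widehat J}$ has gap at least $\epsilon/16$ with probability at least $0.64-2/d\ge1/2$. Its expected gap is at least $\epsilon/32$ on average over the input, and hence for some input.
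\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Choice of constants.} Choose $\alpha\in(0,1/2)$ with $401\,\alpha\log(2e/\alpha)\le\eta/10$. Put $D=\lfloor\alpha r\rfloor$ and $\beta=(2e)^{-1/\alpha}$. Then
\[
W\le(2e/\alpha)^{\alpha r}\le d^{\eta/10},\qquad\binom r{D+1}\beta^{D+1}\le(2\beta^\alpha)^r=e^{-r}\le d^{-400}.
\]
Consider an $(M,n,B_0+\log_2k)$-search protocol, where $B_0\ge1$ and
\begin{equation}\label{eq:conditions}
M\le k\,d^{-1-\eta},\qquad MB_0\le d^{1-\eta}.
\end{equation}
We have $B_0+\log_2k\le4B_0\log d$ and $M\le d$, so
\[
\Gamma\le6000\,r\sqrt{\log d}\;d^{-\eta/5}+80\,d^{\eta/5}\big(2d^{-399}+d^{-\eta}+de^{-\beta d/2}\big).
\]
This is at most $1/4$ once $d\ge d_\eta$. So Proposition \ref{prop:search} applies whenever \eqref{eq:conditions} holds and $n\epsilon^2\le\beta^2d/64$.
\medskip

\textbf{From regret to search.} Take a bandit protocol of cost at most $B$ and an integer $M\in[N]$. Divide the agents into $M$ groups of size at most $2N/M$, and let one player simulate each group. Use fresh public coins to choose a uniform pair $(i,t)\in[N]\times[T]$. At the end, the player that simulates agent $i$ posts the index of $a^{(i)}_t$, and this is the output. Provided that $\epsilon^2d\le1$, every $\theta(z)$ is an admissible parameter. We then obtain an $(M,\,2NT/M,\,B+\log_2k)$-search protocol whose expected gap is at most $R_T/T$.

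Now set
\[
M=\Big\lfloor\min\big\{N,\ k\,d^{-1-\eta},\ d^{1-\eta}/B\big\}\Big\rfloor\ge1,\qquad\epsilon^2=\frac{\beta^2dM}{128\,NT}.
\]
Then \eqref{eq:conditions} holds with $B_0=B$, we have $n\epsilon^2=\beta^2d/64$, and $\epsilon^2d\le d^2/T\le1$. Proposition \ref{prop:search} gives
\[
R_T\ge\frac{\epsilon T}{32}=\frac{\beta}{32\sqrt{128}}\sqrt{\frac{dTM}N}.
\]
Since $M$ is at least half the minimum that defines it, the theorem holds with $c_\eta=\beta/512$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $C=45$, and suppose that the cost is less than $B_1=d/(\rho\log^{45}d)$. For large $d$ we have $\log_2k\le B_1$. Apply the reduction of Appendix \ref{app:main} with
\[
M=\min\{N,\lceil\sqrt d\,\rceil\},\qquad\epsilon=33\sqrt{\frac{\rho d}{NT}},\qquad\beta=400\sqrt{\frac\rho M},\qquad D=7 .
\]
For large $d$ we have $M\ge\log^{45}d$ and $\rho\le\sqrt M$, so $d^{-1/4}\le\beta\le400M^{-1/4}\le1$. Also,
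\[
\epsilon^2d\le1089/\sqrt N\le1,\qquad n\epsilon^2=2178\,\rho d/M\le\beta^2d/64 .
\]
Since $W=O(r^7)$ and the search protocol has entropy at most $2B_1$,
\[
\Gamma=O\Big(r^{22}\sqrt{\rho B_1/d}+\frac{r^{22}}M+\frac{r^{14}M}d+r^{14}Me^{-d^{3/4}/2}\Big)=O\big(\log^{-1/2}d\big).
\]
Proposition \ref{prop:search} now gives $R_T\ge\epsilon T/32>\sqrt{\rho dT/N}$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:memory}}
Let $M=\lfloor\min\{kd^{-1-\eta},\sqrt{d^{1-\eta}/s}\}\rfloor\ge1$. Cut the horizon into $M$ intervals of length at most $2T/M$. In step $i$, player $i$ simulates the agent on interval $i$, starting from the last posted memory state, and then posts the new state. The agent's random string is public. At the end, the arm played in a publicly chosen uniform round is posted as the output.

This is an $(M,\,2T/M,\,Ms+\log_2k)$-search protocol, and \eqref{eq:conditions} holds with $B_0=Ms$. Take $\beta$ and $D$ as in Appendix \ref{app:main}, and $\epsilon^2=\beta^2dM/(128T)$. Then $\epsilon^2d\le d^3/T\le1$. Proposition \ref{prop:search} gives $R_T\ge\epsilon T/32$, which implies the claim with $c_\eta=\beta/512$. \qed

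\section{Analysis of \name}
This appendix proves Theorem \ref{thm:upper}.

\subsection{Accuracy of the Estimates}
Fix a phase and a team with $\mathcal A\ne\emptyset$. We may assume that $\mathrm{span}(\mathcal A)\neq\{0\}$, since otherwise the estimate $0$ is exact. We use the standard exchange argument for determinant maximization (see \cite{madan}). As $gu\ge2m$, the maximizing $V$ is invertible on $\mathrm{span}(\mathcal A)$. The numbers $b_s^\top V^{-1}b_s$ sum to at most $m$, so some entry $b$ has $b^\top V^{-1}b\le m/(gu)\le1/2$. Replacing $b$ by any $a\in\mathcal A$ multiplies the determinant by
\[
(1+a^\top V^{-1}a)(1-b^\top V^{-1}b)+(a^\top V^{-1}b)^2,
\]
and this factor is at most $1$. Hence $a^\top V^{-1}a\le2m/(gu)$.

The weights $\omega_s=a^\top V^{-1}b_s$ satisfy $\sum_s\omega_sb_s=a$ and $\sum_s\omega_s^2=a^\top V^{-1}a$. Given the earlier phases, $\sum_s\omega_s\bar y_s$ is therefore Gaussian, with mean $\langle a,\theta\rangle$ and variance at most $4^{-\ell}\cdot2m/(gu)$. It deviates from its mean by more than $2\gamma_\ell/3$ with probability at most $2e^{-\iota}=2K^{-3}$.

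There are at most $kT$ pairs of an arm and a completed phase, and at most $NT$ averages $\bar y_s$. Let $\mathcal E$ be the event that no such deviation occurs and that every $|\bar y_s|\le K$. Then
\[
\PP(\mathcal E^c)\le2kTK^{-3}+2NTe^{-(K-1)^2/2}\le1/T .
\]
In a completed phase $gu4^\ell\le NT$, so $\gamma_\ell/3\ge\sqrt{m/(NT)}$. Also $\sum_s|\omega_s|\le\sqrt{2m}$ and $1+\gamma_\ell\le K$. On $\mathcal E$, no value is clipped, and rounding changes an estimate by at most $(1+\sqrt{2m})/K\le\gamma_\ell/3$. Thus, on $\mathcal E$, every active arm in every completed phase $\ell$ satisfies $|\widehat\mu(a)-\langle a,\theta\rangle|\le\gamma_\ell$.

\subsection{Regret and Communication}
Let $\mu^*$ be the best mean, and suppose that $\mathcal E$ holds. In phase $\ell$ we have $\widehat\mu^*\le\mu^*+\gamma_\ell$, so an optimal arm is never deleted. Hence $\widehat\mu^*\ge\mu^*-\gamma_\ell$. Every surviving arm, including the leader, then has gap at most $4\gamma_\ell$. The regret of any agent in phase $\ell+1$ is at most
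\[
u4^{\ell+1}\cdot4\gamma_\ell=48\sqrt{m\iota/g}\,\sqrt{u4^\ell}.
\]
Completed phases have $u4^\ell\le T$, so these terms sum to at most $96\sqrt{mT\iota/g}$. Phase $0$ contributes at most $2\min\{u,T\}\le2+2\sqrt{2mT/g}$. The event $\mathcal E^c$ contributes at most $2$ in expectation. Adding these terms gives the regret bound.

Messages are sent on a fixed schedule, with a placeholder for teams that have no active arm. There are $O(\log K)$ phases, and each posted index or value takes $O(\log K)$ bits. In a phase, the teams post $2N/g$ items. If $g>1$, they also post $Nu\le N+2Nm/g$ averages. This gives the stated cost. \qed
\end{appendices}
\end{document}
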